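# One functional role makes rewritability into path queries and linear Datalog undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several recent proposals extend DL-Lite by syntactic conditions, such as stratification, that guarantee a rewriting into graph query languages. We show that no decidable condition can be exact for the usual negation-free targets once functionality is allowed. We consider instance queries under $\mathcal{EL}^\bot$-TBoxes with a single role name whose inverse is functional, and we adopt the unique name assumption. Over consistent ABoxes, the queries that rewrite into one two-way regular path query are recursively inseparable from those that have no rewriting even into linear Datalog with inequality. Hence rewritability is undecidable for every language between these two, including nested regular path queries and regular queries. For linear Datalog with inequality, it is also undecidable over all ABoxes. All the queries we construct have LogSpace data complexity, and over consistent ABoxes all of them rewrite into path queries with negated tests.

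## 1 Introduction

Query rewriting delegates ontology-mediated query answering to a database system. When the target is first-order logic, its scope is well understood. DL-Lite guarantees a rewriting [7], and the existence of one is decidable even for Horn-$\mathcal{SHIF}$ [4]. Graph query languages add recursion to the target, and a growing body of work asks which ontologies can exploit it. The answers so far are sufficient conditions: linear fragments [10], quasi-linear ones [14], the stratified $\mathcal{ELI}$ of Arpasi, Bednarczyk and Ortiz [2], and the stratified automata of Carral, Gruson and Manière [8]. Could such a condition ever capture *all* rewritable queries? For $\mathcal{EL}$ there is reason for optimism. Lutz and Sabellek [15] show that rewritability into linear Datalog is decidable, and that every non-rewritable query is PTime-hard.

These results leave out functionality, which has belonged to the DL-Lite family from the start [7]. It is needed to say that the data form a hierarchy, with each part belonging to at most one whole. It also changes what a path query can do. In [2], recursion that branches through two existential restrictions is the basic obstacle to rewriting. But if parents are unique, a path query can descend into one branch, come back, and descend into the other.

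In this paper, we prove that this ability makes rewritability undecidable. From a Turing machine $M$ we compute an instance query under an $\mathcal{EL}^\bot$-TBox with one inverse-functional role, with the following properties over consistent ABoxes.

- If $M$ rejects, the query rewrites into a single two-way regular path query (2RPQ).
- If $M$ accepts, it has no rewriting into linear Datalog with inequality, whatever the arity of the program.

One reduction thus covers 2RPQs, their nested and conjunctive extensions, regular queries [20], and linear Datalog. The non-rewritable queries are in LogSpace, so the correspondence of [15] between complexity and rewritability fails as well. We assume unique names throughout. The restriction to targets with no negation other than inequality matters: our particular queries all become rewritable once negated tests are available, and we make no undecidability claim for full GQL.

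Earlier undecidability results rest on other sources of power. Those for $\mathcal{ALCF}$ use disjunction [16], and those for Datalog [12] concern programs far more general than $\mathcal{EL}$-TBoxes. Closest in spirit are the results on separating regular tree languages by word automata [13] or by deterministic tree-walking automata [5], and on XML-streamability [22]. They too ask whether a traversal can replace a recursion, but they concern finite-state devices. A linear Datalog program has several pointers, can use them as counters, and can read the data many times. Most of our work goes into a lower bound against such programs, which combines an entropy argument with an induction on the length of derivations.

## 2 Preliminaries

**DLs and KBs.** $\mathcal{EL}^\bot$-concepts are built from concept names, $\top$ and $\bot$ using $C\sqcap D$ and $\exists r.C$. A TBox is a finite set of inclusions $C\sqsubseteq D$, possibly together with the axiom $\mathsf{func}(\bar r)$, which says that every element has at most one $r$-predecessor. An ABox is a finite set of assertions $A(a)$ and $r(a,b)$, with no restriction on its signature. Given $r(a,b)$, we call $b$ a *child* of $a$. Distinct individual names denote distinct elements.

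Suppose that a TBox contains $\mathsf{func}(\bar r)$ and has only concept names and $\bot$ on its right-hand sides. Then an ABox is consistent with it exactly if parents are unique and applying the inclusions as rules does not derive $\bot$. In that case, the entailed assertions $A(a)$ are the derived ones.

**Automata and paths.** A *2RPQ* is a query $\exists y\,\mathfrak A(x,y)$, where $\mathfrak A$ is a nondeterministic finite automaton whose letters are moves $r,\bar r$ and tests $A?$. It holds at an individual from which $\mathfrak A$ has an accepting walk. In a *nested* 2RPQ, tests may themselves be such queries. A $\mathrm{UC2RPQ}^{\neq}$ is a positive existential combination of atoms $\mathfrak A(x,y)$ and inequalities.

**Linear Datalog.** In a linear Datalog$^{\neq}$ program, each rule body consists of ABox atoms, inequalities, and at most one intensional atom. The languages above, as well as regular queries, translate into it: a subquery is evaluated while the variables of its caller are carried in additional arguments.

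By a *fact* we mean a ground intensional atom. We write $\sigma\vdash_{\mathcal A}\tau$ if a possibly empty chain of rule applications over $\mathcal A$ leads from $\sigma$ to $\tau$. This relation is preserved by injective homomorphisms of ABoxes. We assume that derivations begin with a nullary fact $\mathsf{start}$. We also assume that each variable of a rule occurs in its head or in its intensional body atom. This is achieved by splitting each rule in two, with a fresh predicate that holds all its variables.

**Rewritings.** A query $q$ is a *rewriting* of $(\mathcal T,A(x))$ if, for all ABoxes $\mathcal A$ consistent with $\mathcal T$ and all their individuals $a$, we have $(\mathcal A,\mathcal T)\models A(a)$ iff $\mathcal A\models q(a)$. It is a rewriting *over all ABoxes* if this also holds for the inconsistent ones.

## 3 Our TBoxes and the Rewriting

We consider deterministic one-tape Turing machines $M$ that start on a blank tape, never move left of the first cell, and do not halt within three steps. The machines that halt and accept are recursively inseparable from those that halt and reject. Our main result is the following.

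**Theorem 3.1.** *From $M$ one can compute a TBox $\mathcal T_M$, consisting of $\mathsf{func}(\bar r)$ and $\mathcal{EL}^\bot$-inclusions over the single role name $r$, such that under the unique name assumption:*

1. *If $M$ rejects, then $(\mathcal T_M,\mathrm{Goal}(x))$ has a 2RPQ rewriting over consistent ABoxes.*
2. *If $M$ accepts, then it has no linear Datalog$^{\neq}$ rewriting, even over consistent tree-shaped ABoxes.*
3. *For every $M$, inconsistency with $\mathcal T_M$ is expressible by a Boolean $\mathrm{UC2RPQ}^{\neq}$.*

We prove parts 1 and 3 here, and part 2 in the next two sections. The TBox adds up, modulo 2, the *signs* of pairs of words written in the data. A depth-first traversal reads one word of a pair on its way down and the other on its way up. It can compute the sum if each sign splits into a contribution from each word. All sums of bits are taken in $\mathbb F=\{0,1\}$.

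**Signs.** Following Bennett [3], we make $M$ reversible by recording its history. A *configuration* is a word with two tracks. The first holds a tape with one head position and a state. The second holds a sequence of transitions followed by blanks. For configurations of equal length, write $C\to C'$ if $C'$ results from performing a transition of $M$ on the first track and recording it in the first blank of the second. This is an injective partial function. A configuration is *initial* if it shows the start of the computation with an empty history, so initial configurations have no predecessor. It is *accepting* if it shows the accepting state.

Let $W\subseteq\Gamma^+$ consist of the configurations decorated with two bits, the *parity* and the *tag*, each of which is repeated in every letter. Take $x,y\in W$ of equal length, with configurations $C,C'$ and parities $b,b'$. We set

$$
\mathrm{sg}(x,y)=\begin{cases} b+b' & \text{if } C=C',\ C\to C' \text{ or } C'\to C \quad\text{(an ordinary pair)},\\ b+b'+1 & \text{if one of } C,C' \text{ is initial and the other accepting}\quad\text{(a special pair)}.\end{cases}
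$$

Otherwise the sign is undefined. The two cases are disjoint because $M$ does not accept within one step.

**Lemma 3.2.**

*(a) If $M$ rejects, there is $p\colon W\to\mathbb F$ with regular fibres such that $\mathrm{sg}(x,y)=p(x)+p(y)$ whenever the sign is defined.*

*(b) If $M$ accepts, there are words $w_j\in W$, for $j\in\mathbb Z_{2m}$, of a common length $N$ such that*
$$\mathrm{sg}(w_{i+mb},\,w_{j+mb'})=b+b'\qquad\text{whenever } i-j\in\{-1,0,1\}.$$
*Moreover, a word in $W$ that agrees at each position with $w_j$ or with $w_{j+1}$ is one of these two words.*

*(c) For every $M$, we have $\mathrm{sg}(x,y)+\mathrm{sg}(x,y')+\mathrm{sg}(x',y)+\mathrm{sg}(x',y')=0$ whenever all four signs are defined.*

*Proof.* (a) Let $p(x)$ be the parity of $x$, plus one if its configuration is reachable from the initial one of the same length. By reversibility, the configurations of an ordinary pair are both reachable or both unreachable. Since $M$ rejects, exactly one configuration of a special pair is reachable. The reachable configurations form a regular set: apart from finitely many short words, they are the finitely many configurations of the run, padded with blanks.

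(b) Let $C_0,\dots,C_{m-1}$ be the accepting run, padded to a common length. Repeat the last configuration if necessary to make $m$ even. For $0\le j<2m$, let $w_j$ have configuration $C_{j\bmod m}$, parity $\lfloor j/m\rfloor$, and tag $j\bmod 2$. Cyclically consecutive words have sign $0$, because the parity changes exactly at the special pairs. Adding $m$ to an index flips only the parity. The last claim holds because consecutive words have different tags.

(c) Otherwise the closed walk $x,y,x',y',x$ contains an odd number of special pairs. Cut it at its visits to the initial configuration. Some piece contains exactly one special pair. The rest of that piece connects the initial configuration to an accepting one by at most three ordinary pairs. By reversibility, $M$ accepts within three steps, which we excluded. ∎

**The TBox.** The relation $\to$ is regular. We can therefore compute a deterministic automaton $\mathfrak B$ over $\Gamma\times\Gamma$, with initial state $q_0$, whose state $q$ after reading $(x,y)$ has an output $\mathrm{out}(q)$ as follows. The output is $\mathrm{sg}(x,y)$ if this is defined, *bad* if $x,y\in W$ but the sign is undefined, and *none* otherwise.

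**Definition 3.3.** The TBox $\mathcal T_M$ contains $\mathsf{func}(\bar r)$ and makes the four *kinds* Root, Side, Base and Link pairwise disjoint. It also contains the inclusions below. Here $\ell,\ell'\in\mathbb F$ are called *lanes*, $\alpha,\beta\in\Gamma$, $c\in\{0,1,*\}$, and $V_{\ell,*}$ stands for $\top$.

$$
\begin{aligned}
X_{\ell',\alpha}\sqcap Y_{\ell,\beta}\sqcap\exists r.(\mathrm{Base}\sqcap V_{\ell,c})&\sqsubseteq S^{\ell,\ell',c}_{q_0\cdot(\alpha,\beta)} &&&&(1)\\
X_{\ell',\alpha}\sqcap Y_{\ell,\beta}\sqcap\exists r.(\mathrm{Link}\sqcap S^{\ell,\ell',c}_q)&\sqsubseteq S^{\ell,\ell',c}_{q\cdot(\alpha,\beta)} &&&&(2)\\
\exists r.(\mathrm{Link}\sqcap S^{\ell,\ell',c}_q)\sqcap\exists r.(\mathrm{Side}\sqcap V_{\ell',c'})&\sqsubseteq V_{\ell,\,c+c'+\mathrm{out}(q)} &&\text{if } c,c',\mathrm{out}(q)\in\mathbb F&&(3)\\
B\sqcap\exists r.(\mathrm{Link}\sqcap S^{\ell,\ell',c}_q)&\sqsubseteq\bot &&\text{if } \mathrm{out}(q)=\textit{bad},\ B\in\{\mathrm{Side},\mathrm{Base}\}&&(4)\\
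\mathrm{Root}\sqcap\exists r.(\mathrm{Side}\sqcap V_{\ell,0})&\sqsubseteq\mathrm{Goal} &&&&(5)
\end{aligned}
$$

We read $V_{\ell,c}$ as "the value in lane $\ell$ is $c$". A *segment* is a non-empty downward path of Link individuals that leads from a Side or Base individual to a Base individual. A word $x$ of the same length is *readable on track $X_\ell$* if the $i$-th individual from the bottom carries $X_{\ell,x_i}$ for all $i$. The tracks $Y_\ell$ are read in the same way. Inclusions (1), (2) and (4) with $c=*$ give the following.

> (★) In a consistent ABox, if $x,y\in W$ are readable on an $X$-track and a $Y$-track of one segment, then $\mathrm{sg}(x,y)$ is defined.

Inclusions (1)–(3) compute a value in lane $\ell$ as a sum of three bits. These are a value in lane $\ell$ below a segment, the sign of two words read on its tracks $X_{\ell'}$ and $Y_\ell$, and a value of a Side child in lane $\ell'$.

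*Proof of Theorem 3.1(1) and (3).* Let $p$ be as in Lemma 3.2(a). The nondeterministic procedure $\mathrm{Eval}(\ell)$ starts and ends at a Side or Base individual $v$ and adds bits to a running sum. It has three options.

- (i) Test an assertion $V_{\ell,c}(v)$ with $c\in\mathbb F$, and add $c$.
- (ii) Descend a segment, reading some $y\in W$ backwards on track $Y_\ell$, and add $p(y)$. Call $\mathrm{Eval}(\ell)$ at the Base individual below it. Choose $\ell'$ and climb the segment, reading some $x\in W$ on track $X_{\ell'}$, and add $p(x)$. Call $\mathrm{Eval}(\ell')$ at a Side child of $v$ and move back up.
- (iii) Descend through Link individuals to one that carries an assertion $S^{\ell,\ell',c}_q$ with $c\in\mathbb F$. Climb back, running $\mathfrak B$ from $q$ on the tracks $X_{\ell'}$ and $Y_\ell$ of the Link individuals above it. Require an output $e\in\mathbb F$ and add $c+e$. Call $\mathrm{Eval}(\ell')$ at a Side child of $v$ and move back up.

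On a consistent ABox, $\mathrm{Eval}(\ell)$ can add a total of $c$ at $v$ iff $V_{\ell,c}(v)$ is derivable. This follows by induction on executions in one direction and on derivations in the other. Indeed, the three options are the three ways of deriving such an assertion, and in (ii) we have $p(x)+p(y)=\mathrm{sg}(x,y)$ by (★).

The procedure needs no stack. Upward moves retrace downward ones because parents are unique. The lane $\ell$ is not used again once a recursive call has been made. When a call ends, the kind of the current individual determines how to continue. At a Base individual we start the climb in (ii), and at a Side individual we move to the parent, whose call ends too. Hence a finite automaton can execute Eval.

The rewriting either tests Goal, or does the following. It tests Root, runs some $\mathrm{Eval}(\ell)$ at a Side child, and accepts on returning to a Root individual with sum $0$. By disjointness of kinds, the only Root individual it meets is the starting one. This proves part 1.

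For part 3, two parents or two kinds are detected by conjunctive queries with inequality. Inclusion (4) fires iff some run of $\mathfrak B$ climbs through Link individuals and reaches a Side or Base individual in a bad state, having started either above a Base individual or at an asserted $S$-concept of a Link individual. Thanks to the case $c=*$, this does not depend on derived values, so it is a path query. ∎

## 4 Hard ABoxes

In this section and the next, $M$ accepts, and the words $w_j$ come from Lemma 3.2(b). We construct thin ABoxes that entail the goal and a thick one that does not. Later we move a derivation from a thin ABox into the thick one.

**Labels and views.** A *label* is a triple $(\ell,d,a)\in\mathbb F\times\mathbb F^3\times\mathbb Z_{2m}$, and its *value* is $c=d_1+d_2+d_3$. A *view* is a pair $(\delta,\theta)$ with $\delta\colon\mathbb F\to\mathbb F^3$ and $\theta\in\mathbb Z_{2m}$. Its *total* is the function $\gamma=\delta_1+\delta_2+\delta_3\colon\mathbb F\to\mathbb F$. A label and a view are *compatible* if

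$$\delta(\ell)=d\quad\text{and}\quad a\in\{\theta,\theta+1\}.$$

The bipartite compatibility graph is regular on each side. It is also *connected*: through a common view we can change $a$ by one, or change the lane and choose $d$ freely. Connectivity is what the accepting run of $M$ provides.

For $i\in\{1,2,3\}$, let $\pi_i$ be the permutation of labels that flips $d_i$ and adds $m$ to $a$. On views, let it flip both values of $\delta_i$ and add $m$ to $\theta$. It preserves compatibility.

An *address* is a word over $\{1,2,3\}$, and its children are its one-letter extensions. An address is *under* $t$ if it has $t$ as a prefix, possibly improper. Let $\omega$ assign a label $\omega_v=(\ell_v,d_v,a_v)$, of value $c_v$, to each address $v$. For an address $z$, define $\omega^z$ by applying $\pi_i$ at every $v$ such that $z$ is under $vi$, and $\pi_1$ at $z$ itself. We think of $\omega^z$ as $\omega$ with an error at $z$.

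**Gates and leaves.** A *leaf* is a single Side individual. A *gate* consists of a Side individual $g_3$, Base individuals $g_2,g_1,g_0$, and, for $i=1,2,3$, a segment of $N$ Link individuals from $g_i$ down to $g_{i-1}$. It includes the assertions $V_{0,0}(g_0)$ and $V_{1,0}(g_0)$. To *plug* a gate or leaf into *slot* $i$ is to make its Side individual a child of $g_i$.

**Definition 4.1.** Let $G$ be a finite non-empty prefix-closed set of addresses. The ABox $\mathcal A=\mathcal A(G,\omega)$ has a gate for each $v\in G$. It has a leaf carrying $V_{\ell_u,c_u}$ for each child $u\notin G$ of an element of $G$. The gate or leaf $vi$ is plugged into slot $i$ of gate $v$. The $i$-th segment of gate $v$ carries

$$w_{a_{vi}+m\,c_{vi}}\ \text{ on track } X_{\ell_{vi}},\qquad w_{a_{vi}+m\,(d_v)_i}\ \text{ on track } Y_{\ell_v}.$$

Finally, a Root individual $\mathsf o$ is the parent of the Side individual of gate $\varepsilon$.

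**Definition 4.2.** Let $\gamma\colon\mathbb F\to\mathbb F$ and $j\ge0$. The forest $\mathcal N^j_\gamma$ contains a leaf carrying $V_{0,\gamma(0)}$ and $V_{1,\gamma(1)}$. If $j>0$, it also contains one gate for each choice of

- $\delta\colon\mathbb F\to\mathbb F^3$ with $\delta_1+\delta_2+\delta_3=\gamma$,
- $\theta_1,\theta_2,\theta_3\in\mathbb Z_{2m}$ and $\gamma_1,\gamma_2,\gamma_3\colon\mathbb F\to\mathbb F$.

For both lanes $\ell$ and both $a\in\{\theta_i,\theta_i+1\}$, the $i$-th segment of this gate carries

$$w_{a+m\gamma_i(\ell)}\ \text{ on track } X_\ell,\qquad w_{a+m\delta_i(\ell)}\ \text{ on track } Y_\ell .$$

All trees of a fresh copy of $\mathcal N^{j-1}_{\gamma_i}$ are plugged into its slot $i$.

Fix $L$ larger than the length of every address in $G$. From now on we consider only addresses of length at most $L$. For a gate or leaf $t$ of $\mathcal A$, let $\mathcal A[t/\gamma]$ be the result of replacing everything under $t$ by $\mathcal N^{L-|t|}_\gamma$. We write $\mathbf 1$ for the constant function $1$.

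**Lemma 4.3.** *The ABoxes $\mathcal A$ and $\mathcal A[\varepsilon/\mathbf 1]$ are consistent trees. If $c_\varepsilon=0$, then $\mathcal A$ entails $\mathrm{Goal}(\mathsf o)$. The ABox $\mathcal A[\varepsilon/\mathbf 1]$ does not entail it.*

*Proof.* In $\mathcal A$, the words on the $i$-th segment of gate $v$ have sign $c_{vi}+(d_v)_i$. By induction, slot $i$ contributes $(d_v)_i$, and gate $v$ has value $c_v$ in lane $\ell_v$.

In $\mathcal N^j_\gamma$, the only readable words of $W$ are the listed ones, by Lemma 3.2(b). Words on tracks $X_{\ell'}$ and $Y_\ell$ of the $i$-th segment have sign $\gamma_i(\ell')+\delta_i(\ell)$. By induction, every value in lane $\ell'$ of a tree in slot $i$ is $\gamma_i(\ell')$. So this slot contributes $\delta_i(\ell)$ whichever $\ell'$ is used, and the only value of the gate in lane $\ell$ is $\gamma(\ell)$.

In both ABoxes all relevant signs are defined, so (4) never fires. ∎

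**Placements.** Fix $t\in G$. Let $\rho$ assign a view $\rho_v=(\delta_v,\theta_v)$, with total $\gamma_v$, to each address under $t$. Starting at $t$ and going down, $\rho$ selects in $\mathcal A[t/\gamma_t]$ one copy of $\mathcal N^{L-|v|}_{\gamma_v}$ for each such $v$. In the copy for $v$, take the gate with the choices $\delta_v$, $\theta_{v1},\theta_{v2},\theta_{v3}$ and $\gamma_{v1},\gamma_{v2},\gamma_{v3}$. The copy for $vi$ is the one in its slot $i$.

The *placement* $\iota_\rho$ maps a gate at address $v$ to this selected gate, and a leaf at address $v$ to the leaf of the copy for $v$. It fixes the individuals that are not under $t$. Its definition does not depend on which addresses under $t$ belong to $G$.

**Lemma 4.4.** *Let $z\ne t$ be a gate or leaf of $\mathcal A$ under $t$, and let $\rho$ be compatible with $\omega^z$ at every address under $t$. Then $\gamma_z(\ell_z)\neq c_z$, and there is an injective homomorphism $\mathcal A[z/\gamma_z]\to\mathcal A[t/\gamma_t]$ that agrees with $\iota_\rho$ on the individuals not under $z$.*

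*Proof.* The first claim holds because $\pi_1$ flips the value at $z$.

Next, passing from $\omega$ to $\omega^z$ changes no word in a gate $v$ that is not under $z$. The index $a_{vi}+mc_{vi}$ is invariant under every $\pi_j$. In the index $a_{vi}+m(d_v)_i$, both summands change by $m$ if $z$ is under $vi$, and neither changes otherwise. Lanes are unchanged, and so are the labels of the leaves not under $z$.

By compatibility, the selected gates and leaves therefore carry all the required assertions. Map the forest that replaces $z$ onto the copy selected for $z$. Different addresses have disjoint images, so the map is injective. ∎

## 5 Non-Rewritability

Suppose that a linear Datalog$^{\neq}$ program $\Pi$ is a rewriting over consistent trees. Let $k\ge1$ bound the arity of its intensional predicates. We put

$$K=23k+10,\qquad J=25k+1,\qquad s=JK,\qquad L=sh,$$

where $h$ is sufficiently large. Constants in $O(\cdot)$ depend only on $M$ and $\Pi$.

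The idea is that the program must remember where to resume when it branches into several large subtrees. We hide each such branching among $h$ similar gates. A fact carries only $O(k\log h)$ bits, so it can locate only $O(k)$ of them.

**Random shapes.** We generate certain addresses, called *tops*, starting from the top $\varepsilon$. For a top $t$ with $|t|<L$, choose an *offset* $o\in\{1,\dots,h-1\}$, an address $u$ of length $o$, and addresses $u_1,u_2,u_3$ of length $h-o-1$. All these choices are uniform, the addresses are independent given $o$, and different tops choose independently. We call $tu$ a *fork*, and the three addresses $tu\,i\,u_i$ are the next tops. The part of the tree from $t$ down to the next tops, excluding the latter, is the *window* of $t$. The *level* of a top $t$ is $s-|t|/h$.

Let $G$ consist of the proper prefixes of the tops of level $0$. Choose all labels uniformly, independently of each other and of $G$. The ABox $\mathcal A=\mathcal A(G,\omega)$ has $O(1)$ tops and $O(h)$ individuals.

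**What a fact can detect.** A *random view* of $\omega$ chooses, independently at each address $v$, a uniform view compatible with $\omega_v$. Let $P$ be a union of at most $k$ downward paths of addresses with a common first address. Call $v\in P$ *regular* if exactly one of its children is in $P$. Fewer than $2k$ elements of $P$ are irregular.

**Lemma 5.1.** *Let $f$ be a $[0,1]$-valued function of the views at the elements of $P$ and their children. Let $F(\omega)$ be the expectation of $f$ on a random view of $\omega$. For regular $v\in P$ with children $u,u'\notin P$, put $\partial_v(\omega)=|F(\omega^u)-F(\omega^{u'})|$. For all $h$ above a bound that depends only on $m$, $k$ and $s$, a uniformly random $\omega$ satisfies*

$$\Pr\Big[\sum_{v\text{ regular}}\partial_v(\omega)>h^{0.85}\Big]\le e^{-h^{0.1}}.$$

The proof uses the connectivity of the compatibility graph and is given in the appendix. Put $\eta=h^{-0.05}$ and call a regular $v$ *sensitive* if $\partial_v(\omega)>\eta$. Outside the event in the lemma, there are at most $h^{0.9}$ sensitive addresses.

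A fact *avoids* $t$ if none of its individuals is under $t$. A *situation* consists of a top $t\in G$, a view $\rho_t$ with total $\gamma$, and facts $\sigma,\tau$ over the individuals of $\mathcal A$, where $\sigma$ avoids $t$. A situation determines two objects.

- The set $P$ consists of the gates $v$ under $t$ such that some individual of $\tau$ is under $v$.
- The function $f$ takes as its argument the views strictly under $t$, the view $\rho_t$ being fixed. We put $f(\rho)=0$ if $\sigma\vdash_{\mathcal A[t/\gamma]}\iota_\rho(\tau)$, and $f(\rho)=1$ otherwise.

By the definition of placements, $f$ depends only on the views at $P$ and its children. At a child $u\notin P$, it depends only on $\theta_u$ and $\gamma_u$. The distribution of this pair is the same for the three labels $\pi_i(\omega_u)$. Hence, for every $u\notin P$ under $t$,

$$F(\omega^z)=F(\omega^u)\qquad\text{for all } z\text{ under }u.\tag{6}$$

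A fork is *exceptional* in a situation if it belongs to $P$ and is irregular or sensitive.

**Lemma 5.2.** *For large $h$, there are $G$ and $\omega$ with $c_\varepsilon=0$ such that every situation has fewer than $22k+10$ exceptional forks.*

*Proof.* Fix an address $t$. Condition on its being a top, on the part of $G$ not under $t$, and on all labels not strictly under $t$. This determines each ABox $\mathcal A[t/\gamma]$. Fix $\rho_t$ and $\sigma$, and fix a candidate $\tau$ whose individuals under $t$ are specified by their addresses and their positions in a gate or leaf. These data determine $P$ and $f$. The candidate can be a fact over $\mathcal A$ only if $P\subseteq G$, so we condition on this event too.

The labels strictly under $t$ are still uniform and independent of $G$, and $F$ ignores $\omega_t$. By Lemma 5.1, except with probability $e^{-h^{0.1}}$ there are at most $h^{0.9}$ sensitive addresses. Fix such labels.

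The event $P\subseteq G$ is a conjunction of conditions on separate windows, so the windows remain independent. The set $P$ meets at most $ks$ windows, and fewer than $2k$ of them contain an irregular element. In each of the others, the condition says that one given address is a next top. For every offset this has probability $3^{-(h-1)}$. So the offset is still uniform, and the fork is sensitive with probability at most $h^{0.9}/(h-1)\le2h^{-0.1}$.

Consequently, the conditional probability of at least $22k+10$ exceptional forks is at most

$$e^{-h^{0.1}}+2^{ks}\,(2h^{-0.1})^{20k+10}=O(h^{-2k-1}).$$

In every outcome there are only $O(h^{2k})$ choices of $t,\rho_t,\sigma,\tau$ with $t$ a top and $P\subseteq G$. The expected number of offending situations is therefore $O(1/h)$. Since $c_\varepsilon=0$ has probability $1/2$, the lemma follows. ∎

**Colouring trees.** We need a variant of Parsons' argument on searching trees [18]. Colour the leaves of a complete ternary tree black and white. An inner node is *costly* if no two of its three subtrees are both entirely white or both entirely black.

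**Lemma 5.3.** *Consider a sequence of colourings of the complete ternary tree of height $k+j$. Suppose that it starts entirely white, ends entirely black, and blackens at most $2k$ leaves per step, while any number may turn white. Then some colouring in the sequence uses both colours and has at least $j$ costly nodes.*

*Proof.* For $j=0$ this holds because $3^k>2k$. Let $j>0$. Take the first time at which two subtrees of the root are black, and the last earlier time at which two are white. Some subtree is white at the earlier time and black at the later one. By induction, at some time strictly between them, it uses both colours and has $j-1$ costly nodes. At that time the root is costly as well. ∎

**Moving the derivation.** Fix $G$ and $\omega$ from Lemma 5.2. By Lemma 4.3, the program has a derivation $\sigma_0,\dots,\sigma_T$ over $\mathcal A$ from $\mathsf{start}$ to the answer $\mathsf o$. We take a shortest one, so $T=O(h^k)$. Put $\nu=\lfloor h^{0.04}\rfloor$. The next lemma says that a short part of the derivation cannot verify the value of a high subtree.

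**Lemma 5.4.** *Let $0\le j\le J$, let $t$ be a top of level $jK$, and let $\gamma(\ell_t)\ne c_t$. If $0\le b-a\le\nu^j$ and both $\sigma_a$ and $\sigma_b$ avoid $t$, then $\sigma_a\vdash_{\mathcal A[t/\gamma]}\sigma_b$.*

*Proof.* We use induction on $j$. For $j=0$, at most one rule is applied. It mentions only individuals of $\sigma_a$ and $\sigma_b$, so it is also applicable in $\mathcal A[t/\gamma]$.

Let $j>0$, and let $Z$ be the set of the $3^K$ tops of level $(j-1)K$ under $t$. They are the leaves of a complete ternary tree whose inner nodes are forks. Since offsets are positive, all of $Z$ lies under the same child $ti$. Thus all $\omega^z$ with $z\in Z$ have the same label $\pi_i(\omega_t)$ at $t$. Its value is $c_t+1=\gamma(\ell_t)$, so it is compatible with a view $\rho_t$ of total $\gamma$. Fix such a view.

Choose times $a=n_0\le n_1\le\dots\le n_\nu=b$ with consecutive differences at most $\nu^{j-1}$. Let $f_q$ and $F_q$ be the functions of the situation $(t,\rho_t,\sigma_a,\sigma_{n_q})$. For $z\in Z$, put

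$$e_q(z)=F_q(\omega^z).$$

This is the probability that a random placement with its error at $z$ sends $\sigma_{n_q}$ to a fact that cannot be derived from $\sigma_a$. Every placement fixes $\sigma_a$ and $\sigma_b$. So $e_0$ is constantly $0$, and if the lemma fails, then $e_\nu$ is constantly $1$. Assume that it fails.

We first show that

$$e_{q+1}(z)\le e_q(z)\quad\text{whenever }\sigma_{n_q}\text{ and }\sigma_{n_{q+1}}\text{ avoid }z.\tag{7}$$

Take any $\rho$ that extends $\rho_t$ and is compatible with $\omega^z$. By Lemma 4.4 we have $\gamma_z(\ell_z)\ne c_z$. The induction hypothesis then gives $\sigma_{n_q}\vdash_{\mathcal A[z/\gamma_z]}\sigma_{n_{q+1}}$. The homomorphism of Lemma 4.4 turns this into $\iota_\rho(\sigma_{n_q})\vdash_{\mathcal A[t/\gamma]}\iota_\rho(\sigma_{n_{q+1}})$. Hence $f_{q+1}(\rho)\le f_q(\rho)$, and (7) follows by averaging.

We now round the numbers $e_q(z)$ to colours. Put $\Delta=(3^K+1)\eta$. For each $q$, split $(q\Delta,(q+1)\Delta]$ into $3^K+1$ half-open intervals of length $\eta$. One of them, say $(\xi_q,\xi_q+\eta]$, contains no value of $e_q$. Since $\nu\eta\to0$, for large $h$ we have $0\le\xi_0<\dots<\xi_\nu<1$. Colour $z$ black at time $q$ if $e_q(z)>\xi_q$, and white otherwise. Two values of $e_q$ that differ by at most $\eta$ receive the same colour.

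The sequence of colourings starts white and ends black. Two facts avoid all but at most $2k$ elements of $Z$, so by (7) at most $2k$ leaves are blackened per step. By Lemma 5.3, at some time $q$ there are at least $K-k=22k+10$ costly forks.

However, every costly fork is exceptional in the $q$-th situation. If a fork is not in $P$, then by (6) all elements of $Z$ under it have the same colour. If it is regular and not sensitive, let $u,u'$ be its children outside $P$. By (6), $e_q$ is constant under each of $u$ and $u'$, and the two constants differ by at most $\eta$. These two subtrees therefore have one and the same colour. So this situation has at least $22k+10$ exceptional forks, contrary to Lemma 5.2. ∎

*Proof of Theorem 3.1(2).* The top $\varepsilon$ has level $JK$ and value $0$, and both $\sigma_0$ and $\sigma_T$ avoid it. Moreover, $T=O(h^k)$, while $\nu^J$ is of order $h^{k+0.04}$. For large $h$, Lemma 5.4 with $\gamma=\mathbf 1$ shows that $\Pi$ returns $\mathsf o$ on $\mathcal A[\varepsilon/\mathbf 1]$. By Lemma 4.3, this is a consistent tree that does not entail $\mathrm{Goal}(\mathsf o)$. So $\Pi$ is not a rewriting. ∎

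## 6 Undecidability and Data Complexity

Theorem 3.1 and the inseparability of accepting and rejecting machines give the following.

**Corollary 6.1.** *Consider instance queries under $\mathcal{EL}^\bot$-TBoxes with one role name $r$ and the axiom $\mathsf{func}(\bar r)$, under the unique name assumption. Let $\mathcal L$ be any query language whose queries are expressible in linear Datalog$^{\neq}$.*

1. *If $\mathcal L$ expresses all 2RPQs, then $\mathcal L$-rewritability over consistent ABoxes is undecidable.*
2. *If $\mathcal L$ expresses all of $\mathrm{UC2RPQ}^{\neq}$, then $\mathcal L$-rewritability over all ABoxes is undecidable.*
3. *Over consistent ABoxes, no decidable class contains all 2RPQ-rewritable queries and only linear-Datalog$^{\neq}$-rewritable ones.*

For part 2, add the inconsistency query of Theorem 3.1(3) to the rewriting as a disjunct.

**Rewritability of TBoxes.** In [2], a TBox is called rewritable if all its instance queries are. Corollary 6.1 also holds for this notion. Replace each concept name $E$ of the form $V_{\ell,c}$ or $S^{\ell,\ell',c}_q$ in $\mathcal T_M$ by $\exists r.E'$, with $E'$ fresh, and add $E\sqsubseteq\exists r.E'$. The anonymous children have no kind and one parent each, so they cause no further inferences. The ABoxes of Section 4 give the same answers as before. In the path queries, the test $E?$ becomes the choice between $E?$ and $r\cdot E'?\cdot\bar r$. Finally, on a consistent ABox, Goal is the only concept name that can be inferred at a named individual without being asserted, so all other instance queries are trivially rewritable.

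**Size of rewritings.** There is no computable bound on the size of the smallest 2RPQ rewriting, for those queries of Corollary 6.1 that have one. Indeed, graphs with unique parents have treewidth at most two. Consistency and entailment for $\mathcal T_M$ are definable in monadic second-order logic, and so is every 2RPQ. Hence the correctness of a given 2RPQ is decidable [9], and a computable bound would decide whether $(\mathcal T_M,\mathrm{Goal}(x))$ has a 2RPQ rewriting.

The failure of rewritability is not caused by computational hardness.

**Proposition 6.2.** *For every $M$, the query $(\mathcal T_M,\mathrm{Goal}(x))$ has LogSpace data complexity. Over consistent ABoxes, it rewrites into a 2RPQ with negated tests $\neg A?$.*

*Proof.* First check that parents are unique. What remains is a fixed monadic second-order property of structures of treewidth at most two, and such properties are in LogSpace [11].

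For the rewriting, we modify option (ii) of Eval. With negated tests, the automaton sees the exact set of $X$- and $Y$-assertions at each individual of a segment. Let $x^*$ and $y^*$ be the lexicographically least words of $W$ that are readable on some $X$-track and some $Y$-track of the segment, respectively. If either does not exist, the segment cannot be used.

On the way down, add $\mathrm{sg}(x^*,y)+\mathrm{sg}(x^*,y^*)$ instead of $p(y)$. On the way up, add $\mathrm{sg}(x,y^*)$ instead of $p(x)$. These bits are defined by (★). They are definable in monadic second-order logic over the labelled segment together with the chosen word, so a finite automaton computes them in either direction [6]. By Lemma 3.2(c), their sum is $\mathrm{sg}(x,y)$. ∎

Any accepting machine thus yields, with no complexity-theoretic assumption, a query that is in LogSpace but has no linear Datalog$^{\neq}$ rewriting. Moreover, even when a rewriting with negated tests is given, it is undecidable whether a negation-free one exists.

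## 7 Conclusions and Future Work

For $\mathcal{EL}^\bot$ with one inverse-functional role and unique names, we have shown that rewritability over consistent ABoxes is undecidable for every target between 2RPQs and linear Datalog$^{\neq}$. The result carries over to all richer logics, such as Horn-$\mathcal{SHIF}$, where first-order rewritability is decidable. For these targets, every decidable sufficient condition in the style of stratification must miss some queries, and indeed some that a single path query expresses.

Our reduction does not settle rewritability into languages with negation, or the case without unique names. It also relies on roles that are functional in the direction in which information is propagated, from children to parents. It would be interesting to know whether linear Datalog rewritability is decidable for $\mathcal{EL}$ when functionality is allowed only in the opposite direction.

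## A Appendix on Non-Rewritability

We prove Lemma 5.1. For a random variable $R$ with values in a finite set $\Omega$, let $\mathrm{def}(R)=\ln|\Omega|-H(R)$ be its entropy deficiency. Define $\mathrm{def}(R\mid R')$ in the same way from the conditional entropy. Deficiency is non-negative, obeys the chain rule, and does not decrease under conditioning.

A random view of a uniform label is uniform, because the compatibility graph is regular on each side. Since the graph is also connected, there are constants $\lambda,\kappa<1$, depending only on $m$, with the following properties for a single label $\omega$ and its random view $\rho$.

- **(C1)** If $\omega$ is uniform and $g(\rho)$ has mean zero, then $\|\mathbb E[g(\rho)\mid\omega]\|_2\le\lambda\|g\|_2$.
- **(C2)** For every distribution of $\omega$, we have $\mathrm{def}(\rho)\le\kappa\,\mathrm{def}(\omega)$.

For (C1), equality in Jensen's inequality would make $g$ constant on the neighbours of each label, and hence constant. Compactness then gives $\lambda<1$. Property (C2) is the strong data-processing inequality of Ahlswede and Gács [1], which holds for every finite joint distribution with a connected support graph.

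We use two consequences. The first follows the method of [19, 21], and the second is the usual bound on the total influence of a noisy function. In both, $U$ is a finite set of addresses, $\omega$ is a random labelling of $U$, and $\rho$ is a random view of $\omega$.

**Claim A.1.** *For every distribution of $\omega$ and all disjoint $U_1,\dots,U_n\subseteq U$,*
$$\sum_i\mathrm{def}(\omega_{U_i}\mid\rho_{U\setminus U_i})\le\frac{\mathrm{def}(\omega)}{1-\kappa}.$$

*Proof.* Order $U$ and put $b_v=\mathrm{def}(\omega_v\mid\omega_{<v},\rho_{>v})$. Given $\omega_v$, the view $\rho_v$ is independent of all other labels and views. So the chain rule and (C2) give

$$\mathrm{def}(\omega_{\le v},\rho_{>v})-\mathrm{def}(\omega_{<v},\rho_{\ge v})=b_v-\mathrm{def}(\rho_v\mid\omega_{<v},\rho_{>v})\ge(1-\kappa)\,b_v .$$

The left-hand sides telescope to $\mathrm{def}(\omega)-\mathrm{def}(\rho)$. Hence $\sum_vb_v\le\mathrm{def}(\omega)/(1-\kappa)$.

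Now expand $\mathrm{def}(\omega_{U_i}\mid\rho_{U\setminus U_i})$ by the chain rule. The term for $v\in U_i$ is at most $\mathrm{def}(\omega_v\mid\omega_{<v},\rho_{\ne v})$. This equals $b_v$, since $\rho_{<v}$ gives no further information once $\omega_{<v}$ is known. ∎

**Claim A.2.** *Let $\omega$ be uniform, let $g$ be $[0,1]$-valued, and put $\Phi(\omega)=\mathbb E[g(\rho)\mid\omega]$. Write $\mathbb E_I$ for averaging over the labels in $I$. For disjoint $I_1,\dots,I_n\subseteq U$, we have $\sum_i\|\Phi-\mathbb E_{I_i}\Phi\|_2^2=O(1)$.*

*Proof.* Take the orthogonal (Efron–Stein) decompositions $g=\sum_{S\subseteq U}g_S$ and $\Phi=\sum_{S\subseteq U}\Phi_S$ [17, Ch. 8]. Applying (C1) in each coordinate gives $\|\Phi_S\|_2\le\lambda^{|S|}\|g_S\|_2$. Therefore

$$\sum_i\|\Phi-\mathbb E_{I_i}\Phi\|_2^2=\sum_i\ \sum_{S\cap I_i\ne\emptyset}\|\Phi_S\|_2^2\le\sum_S|S|\,\lambda^{2|S|}\|g_S\|_2^2\le\max_{j\ge0}\,j\lambda^{2j}.\qquad∎$$

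*Proof of Lemma 5.1.* Let $U$ consist of the elements of $P$ and their children, and put $\mu=\lceil\sqrt h\rceil$. The regular elements of $P$ form fewer than $2k$ downward paths, each of length at most $sh$. Cut these paths into $O(\sqrt h)$ *blocks* of at most $\mu$ consecutive addresses.

For regular $v$, let $u(v)$ and $u'(v)$ be its children outside $P$, and put $I_v=\{v,u(v),u'(v)\}$. These triples are pairwise disjoint. For a block $B$, let $U_B$ be the union of its triples.

*Localising to a block.* Fix $B$, and let $u$ range over the addresses $u(v),u'(v)$ with $v\in B$. Outside $U_B$, all the maps $\omega\mapsto\omega^u$ act in the same way. They apply fixed permutations $\pi_i$ at the proper ancestors of the first address of $B$. These permutations preserve compatibility, so we may apply them to the views instead of the labels.

Thus, for each assignment $\zeta$ of views to $U\setminus U_B$, there is a function $\Phi_\zeta$ of the labels in $U_B$, of the form in Claim A.2, such that for all these $u$,

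$$F(\omega^u)=\mathbb E_\zeta\,\Phi_\zeta\big((\omega^u)_{U_B}\big).$$

Here $\zeta$ is a random view of $\omega_{U\setminus U_B}$. Define

$$\Psi_B(\omega_{U_B},\zeta)=\frac1\mu\sum_{v\in B}\Big|\Phi_\zeta\big((\omega^{u(v)})_{U_B}\big)-\Phi_\zeta\big((\omega^{u'(v)})_{U_B}\big)\Big|\ \in[0,1].$$

By the triangle inequality,

$$\sum_{v\in B}\partial_v(\omega)\le\mu\,\mathbb E_\zeta\,\Psi_B(\omega_{U_B},\zeta).\tag{8}$$

*Uniform labels in a block.* Fix $\zeta$ and let $\omega_{U_B}$ be uniform. In the summand for $v$, the two arguments of $\Phi_\zeta$ are both uniform and differ only on $I_v$. So that summand has $L^2$-norm at most $2\|\Phi_\zeta-\mathbb E_{I_v}\Phi_\zeta\|_2$. By Claim A.2 and the Cauchy–Schwarz inequality, the mean of $\Psi_B(\cdot,\zeta)$ is $O(\mu^{-1/2})$, uniformly in $\zeta$.

*The bad event.* Let $\mathcal E$ be the event that $\sum_v\partial_v(\omega)>h^{0.85}$, and suppose that its probability exceeds $e^{-h^{0.1}}$. Draw $\omega$ uniformly from $\mathcal E$, so that $\mathrm{def}(\omega)\le h^{0.1}$, and let $\rho$ be a random view of it. Put $D_B=\mathrm{def}(\omega_{U_B}\mid\rho_{U\setminus U_B})$. Claim A.1 gives $\sum_BD_B=O(h^{0.1})$.

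By Pinsker's inequality and concavity, the conditional distribution of $\omega_{U_B}$ given $\rho_{U\setminus U_B}$ has expected total variation distance at most $\sqrt{D_B}$ from the uniform one. Hence

$$\mathbb E\,\Psi_B(\omega_{U_B},\rho_{U\setminus U_B})\le O(\mu^{-1/2})+\sqrt{D_B}.$$

Summing (8) over the $O(\sqrt h)$ blocks and using Cauchy–Schwarz once more, we obtain

$$\mathbb E\sum_v\partial_v(\omega)\le O\big(\sqrt h\cdot\sqrt\mu\big)+\mu\sqrt{O(\sqrt h)\cdot O(h^{0.1})}=O(h^{0.8}).$$

But the sum exceeds $h^{0.85}$ everywhere on $\mathcal E$. For large $h$, this is a contradiction. ∎
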